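# A SHORT PROOF OF THE DE KLERK–LAURENT ERROR BOUNDS FOR POLYNOMIAL MINIMIZATION ON THE HYPERCUBE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the degree and error bounds of de Klerk and Laurent for Handelman and Schmüdgen certificates on the hypercube $[0,1]^n$. The case of the coarsest grid $\{0,1\}^n$ follows from multilinear interpolation. The general case reduces to it when each variable is replaced by the mean of $d$ new variables, and the factor $1/d$ in the error comes from the chain rule. The error constant is improved by a factor $n$. The degree bound has to be read as being at least the degree of the polynomial, a correction that affects only linear and univariate quadratic polynomials.

**Key words.** Positivstellensatz, Handelman representation, bound constrained optimization of polynomials, multilinear interpolation, Bernstein coefficients.

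**AMS subject classifications.** 90C23, 90C26, 90C60

## 1. Introduction.

This note concerns the problem of computing

$$p_{\min,Q}:=\min\{p(x)\mid x\in Q\},\qquad Q=[0,1]^n, \tag{1.1}$$

for a real polynomial $p$. The problem is NP-hard already in degree two, where it models maximum cuts and maximum stable sets in graphs. One therefore looks for lower bounds $t$ together with an algebraic certificate that $p-t$ is nonnegative on $Q$. De Klerk and Laurent [2] showed, with explicit constants, that certificates of degree $\max(dn,\deg p)$ reach accuracy $O(1/d)$.

We show that the case $d=1$ of this result, stated with the right constant, implies all the others. The idea is visible for $p=x^2$. After substituting $x=(y_1+\dots+y_d)/d$, the only terms that are not multilinear are the $d$ squares $y_j^2/d^2$, and their coefficients add up to $1/d$. For multilinear polynomials, interpolation at the vertices gives an exact certificate.

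The rest of the introduction defines the relaxations, reviews their known analysis, states our result and records two identities. Section 2 treats $d=1$, and Section 3 treats arbitrary $d$.

**Some notation.** We write $[n]=\{1,\dots,n\}$ and $[d]_0=\{0,1,\dots,d\}$, and $e$ is the all-ones vector of the appropriate length. For $k\in\mathbb N^n$ put $|k|=\sum_i k_i$, $k!=\prod_i k_i!$, $x^k=\prod_i x_i^{k_i}$ and $(1-x)^k=\prod_i(1-x_i)^{k_i}$. A polynomial is *multilinear* if its degree in each variable is at most one. For $p=\sum_k p_kx^k$ let

$$L(p):=\max_k|p_k|\frac{k!}{|k|!},\qquad p_+:=\sum_{k:\,p_k>0}p_kx^k .$$

Our error constant is half the Laplacian of $p_+$ at $e$:

$$C(p):=\frac12\sum_{i=1}^n\frac{\partial^2p_+}{\partial x_i^2}(e)=\sum_{k:\,p_k>0}p_k\sum_{i=1}^n\binom{k_i}{2}. \tag{1.2}$$

### 1.1. Positivity certificates and bounds for the minimum.

The Handelman cone $H_r$ (see [5]) consists of the nonnegative combinations of the products $x^a(1-x)^b$ with $a,b\in\mathbb N^n$ and $|a|+|b|\le r$. We use the same symbol for any set of variables. The Schmüdgen cone $T_r$ (see [11]) consists of the sums $\sum_{a,b\in\{0,1\}^n}\sigma_{a,b}\,x^a(1-x)^b$, where each $\sigma_{a,b}$ is a sum of squares and each term has degree at most $r$. Moving even powers into the multipliers shows that $H_r\subseteq T_r$. The two cones give the lower bounds

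$$p^{(r)}_{\rm han}:=\sup\{t\mid p-t\in H_r\},\qquad p^{(r)}_{\rm sch}:=\sup\{t\mid p-t\in T_r\}$$

for (1.1). An upper bound is the minimum $p_{\min,Q(d)}$ of $p$ on the grid $Q(d):=\{k/d\mid k\in[d]_0^n\}$.

One more parameter occurs in [2]. The Bernstein polynomials

$$P_{d,k}:=\binom d{k_1}\cdots\binom d{k_n}\,x^k(1-x)^{de-k}\qquad(k\in[d]_0^n)$$

add up to $1$ and form a basis for the polynomials of degree at most $d$ in each variable. For $d\ge\deg p$, let $p^{(d)}_{\rm Ber}$ be the least coefficient of $p$ in this basis. Equivalently, it is the largest $t$ for which $p-t$ is a nonnegative combination of the products $x^k(1-x)^{de-k}$. The definitions give

$$p^{(d)}_{\rm Ber}\le p^{(dn)}_{\rm han}\le p^{(dn)}_{\rm sch}\le p_{\min,Q}\le p_{\min,Q(d)}. \tag{1.3}$$

### 1.2. Error analysis for Handelman representations.

The result to be proved combines Theorems 1.4 and 3.4 of [2].

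**THEOREM 1.1** (de Klerk and Laurent [2]). *Let $p$ be an $n$-variate polynomial of degree $m\ge1$, and set $K(p):=L(p)\binom{m+1}{3}n^m$.*

- (i) *If $p$ is positive on $Q$, then $p\in H_r\subseteq T_r$ for $r=\max\big(n\lceil K(p)/p_{\min,Q}\rceil,\,m\big)$.*
- (ii) *For each integer $d\ge1$, $\;p-p_{\min,Q}+K(p)/d\in H_r\subseteq T_r$ for $r=\max(dn,m)$.*
- (iii) *For each integer $d\ge m$, any two of the five quantities in (1.3) differ by at most $K(p)/d$.*

In [2], part (i) is printed without the maximum with $m$. Since $H_r$ contains no polynomial of degree above $r$, the two versions differ only where the printed one is false. This happens for $1+x_1$, and for $1+x_1^2$ with $n=1$. It can happen only if $m=1$ or $(m,n)=(2,1)$, because $p_{\min,Q}\le p(0)\le L(p)$ makes the printed bound at least $\binom{m+1}{3}n^{m+1}$.

The proof in [2] compares $p$ with its Bernstein approximation $B_d(p)=\sum_k p(k/d)P_{d,k}$. It expands the approximations of univariate monomials using Stirling numbers, estimates the coefficients through an inequality for falling factorials, and passes to several variables by a telescoping sum.

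The shortest earlier route that we know comes from interval analysis and is due to Rivlin [10] for $n=1$ and to Garloff [3] for several variables; see also [4, Theorem 3.2]. One first shows that the coefficient of $P_{d,h}$ in $x^k$ is $\prod_i\binom{h_i}{k_i}/\binom d{k_i}$, and then estimates its distance from $(h/d)^k$. This yields

$$p_{\min,Q(d)}-p^{(d)}_{\rm Ber}\le \frac{G(p)}d,\qquad G(p):=\sum_k|p_k|\sum_{i=1}^n\max(0,k_i-1)^2 .$$

For $n\ge2$ this implies Theorem 1.1(iii) (see Section 4). It requires $d$ to be at least the degree of $p$ in each variable, so the smaller values of $d$ in (ii) need a separate argument.

Faster rates are known when sums of squares are allowed as multipliers. Laurent and Slot [7] proved the rate $O(1/r^2)$, and $O(1/r^4)$ is announced in [12]. These results do not give certificates in $H_r$, and recent work on such certificates [6] still relies on Theorem 1.1.

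We obtain Theorem 1.1 from the following sharper statement.

**THEOREM 1.2.** *Let $p$ be an $n$-variate polynomial of degree $m\ge1$, and let $d\ge1$ be an integer.*

- (i) $p-p_{\min,Q(d)}+C(p)/d\in H_{\max(dn,m)}$.
- (ii) *If $d\ge m$, then $p_{\min,Q(d)}-p^{(d)}_{\rm Ber}\le C(p)/d$.*
- (iii) $C(p)\le L(p)\binom{m+1}{3}n^{m-1}=K(p)/n$.

Both earlier arguments need a formula, depending on $d$, for each monomial, followed by an estimate of that formula. Our proof has neither step, and it treats all $n$, $m$ and $d$ together. Table 1.1 summarizes the comparison.

| | de Klerk–Laurent | Rivlin, Garloff | Theorem 1.2 |
|---|---|---|---|
| formula needed for $x^k$ | Bernstein approximation | Bernstein coefficients | none |
| origin of the factor $1/d$ | estimate of falling factorials | estimate of binomial ratios | chain rule |
| values of $d$ covered | $d\ge1$ | $d\ge\max_i\deg_{x_i}p$ | $d\ge1$ |
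| error constant | $K(p)$ | $G(p)$ | $C(p)\le\min(K(p)/n,\,G(p))$ |

TABLE 1.1. *Three derivations of the $O(1/d)$ error bound.*

### 1.3. Two identities on the hypercube.

Let $y=(y_1,\dots,y_N)$ and $k\in\mathbb N^N$. Expanding $1=\prod_i\big(y_i+(1-y_i)\big)^{k_i}$ and moving the term $y^k$ to the left gives

$$1-y^k\in H_{|k|}. \tag{1.4}$$

A multilinear polynomial $h$ satisfies $h=(1-y_i)\,h|_{y_i=0}+y_i\,h|_{y_i=1}$. Applying this to each variable in turn gives

$$h=\sum_{v\in\{0,1\}^N}h(v)\,y^v(1-y)^{e-v}. \tag{1.5}$$

Both facts are standard; compare [2, Lemma 3.1] and [8, Corollary 1].

## 2. Results for the grid of vertices.

We begin with $d=1$, in any number of variables. The terms that are not multilinear are simply subtracted, and what remains is interpolated.

**LEMMA 2.1.** *Let $f=\sum_kf_ky^k$ be a polynomial of degree at most $m$ in $N$ variables, and let $t:=\min_{v\in\{0,1\}^N}f(v)-C(f)$. Then*

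$$f-t=q+\sum_{v\in\{0,1\}^N}\lambda_v\,y^v(1-y)^{e-v}\qquad\text{with } q\in H_m\text{ and all }\lambda_v\ge0. \tag{2.1}$$

**Proof.** For an exponent $k$, define $\bar k$ by $\bar k_i=\min(k_i,1)$. Set

$$q:=\sum_{k\ne\bar k,\ f_k>0}f_k\,y^k\;+\sum_{k\ne\bar k,\ f_k<0}|f_k|\,\big(y^{\bar k}-y^k\big).$$

Since $y^{\bar k}-y^k=y^{\bar k}(1-y^{k-\bar k})$, we have $q\in H_m$ by (1.4).

Let $v\in\{0,1\}^N$. The second sum vanishes at $v$. The first is at most $C(f)$ there, because $k\neq\bar k$ implies $\sum_i\binom{k_i}2\ge1$. Hence $h:=f-t-q$ satisfies $h(v)\ge0$.

Finally, $h$ is multilinear, since each $y^k$ with $k\ne\bar k$ has the same coefficient in $q$ as in $f$. So (1.5) gives (2.1) with $\lambda_v=h(v)$. $\square$

## 3. Results for arbitrary grids.

Fix $p$ of degree $m\ge 1$ and an integer $d\ge1$. Introduce $N=dn$ variables $y_{ij}$ ($i\in[n]$, $j\in[d]$), and put

$$\mu_i(y):=\frac{y_{i1}+\dots+y_{id}}{d},\qquad f(y):=p(\mu(y)). \tag{3.1}$$

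Then $\deg f\le m$. The map $\mu$ sends $\{0,1\}^N$ onto $Q(d)$, so the minimum of $f$ on $\{0,1\}^N$ is $p_{\min,Q(d)}$. The substitution also divides the error constant by $d$.

**LEMMA 3.1.** *The polynomial $f$ in (3.1) satisfies $C(f)=C(p)/d$.*

**Proof.** The polynomial $\mu(y)^k$ has nonnegative coefficients, and each of its monomials has degree $k_i$ in the variables $y_{i1},\dots,y_{id}$. Different exponents $k$ therefore contribute different monomials to $f$, so $f_+(y)=p_+(\mu(y))$. As $\mu(e)=e$, the chain rule gives

$$\frac{\partial^2f_+}{\partial y_{ij}^2}(e)=\frac1{d^2}\,\frac{\partial^2p_+}{\partial x_i^2}(e).$$

Now sum over $j\in[d]$ and $i\in[n]$. $\square$

**Proof of Theorem 1.2.** (i) Apply Lemma 2.1 to $f$. By Lemma 3.1, the constant in (2.1) is $t=p_{\min,Q(d)}-C(p)/d$. Substitute $y_{ij}=x_i$ for all $i,j$. This turns $f$ into $p$ and $q$ into some $\tilde q\in H_m$. It turns $y^v(1-y)^{e-v}$ into $x^k(1-x)^{de-k}$, where $k_i=\sum_jv_{ij}$. Thus

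$$p-t=\tilde q+\sum_{k\in[d]_0^n}c_k\,x^k(1-x)^{de-k}\qquad\text{with all }c_k\ge0, \tag{3.2}$$

and the right-hand side lies in $H_{\max(dn,m)}$.

(ii) If $d\ge m$, each product $x^a(1-x)^b$ in $\tilde q$ has $a_i+b_i\le d$ for all $i$. Multiply it by $1=\prod_i\big(x_i+(1-x_i)\big)^{d-a_i-b_i}$ and expand. Then (3.2) becomes a nonnegative combination of the products $x^k(1-x)^{de-k}$, so $p^{(d)}_{\rm Ber}\ge t$.

(iii) Let $s=x_1+\dots+x_n$. By the definition of $L(p)$, the polynomial $p_+$ is coefficientwise at most $L(p)\sum_{l=0}^ms^l$. Differentiating twice gives $C(s^l)=\binom l2n^{l-1}$. Hence

$$C(p)\le L(p)\sum_{l=0}^m\binom l2n^{l-1}\le L(p)\binom{m+1}3n^{m-1}.\qquad\square$$

**Proof of Theorem 1.1.** We have $C(p)\le K(p)$ and $p_{\min,Q}\le p_{\min,Q(d)}$, and $H_r$ is closed under adding nonnegative constants. So (ii) follows from Theorem 1.2(i). Part (iii) follows from Theorem 1.2(ii) and (1.3).

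For (i) with $m\ge2$, apply (ii) with $d=\lceil K(p)/p_{\min,Q}\rceil\ge1$ and add the constant $p_{\min,Q}-K(p)/d\ge0$. For $m=1$, write $p=c+\sum_ib_ix_i$. Then

$$p=p_{\min,Q}+\sum_{i:\,b_i>0}b_ix_i+\sum_{i:\,b_i<0}|b_i|(1-x_i)\in H_1.\qquad\square$$

## 4. Concluding remarks.

For a quadratic polynomial $p=x^TAx+b^Tx+c$, formula (1.2) reads $C(p)=\sum_{i:\,A_{ii}>0}A_{ii}$. Theorem 1.2 therefore contains the sharper quadratic bounds of [2, Theorem 2.1(i), (iii)], which are proved there by a separate argument.

For integers $j\ge0$ one has $\binom j2\le\max(0,j-1)^2\le2\binom j2$. Together with Theorem 1.2(iii), applied to $\sum_k|p_k|x^k$, this gives

$$C(p)\le G(p)\le 2K(p)/n,$$

which justifies the comparisons in Section 1.2. It also shows that, for $d\ge m$, a gain of order $n$ over [2] is already implicit in Garloff's bound. The contribution of this note is thus mainly the proof.

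Several of its ingredients have earlier sources. Separating the coefficients by sign, and bounding the constant in terms of $L(p)$ by the multinomial theorem, both follow [2]. The substitution (3.1) is the algebraic form of the $d$ independent trials in Bernstein's proof of the Weierstrass theorem [1]. Indeed, setting $y_{ij}=x_i$ in the multilinear interpolant of $f$ gives $B_d(p)$. Multilinear polynomials in $d$ copies of a variable are familiar as polar forms, or blossoms [9], and have been used to analyze degree elevation [13]. A different lifting, followed by substitution into a certificate, is used in [6] to pass from the hypercube to general compact sets.

What we have not found in the literature is the reduction of Theorem 1.1 to the case $d=1$ through the identity $C(f)=C(p)/d$. It shortens the proof because the error is estimated before the copies $y_{ij}$ are identified. At that stage a monomial is either multilinear or not, and nothing else about it has to be computed.
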